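\documentclass{article}
\parskip \medskipamount
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{A short proof of the sufficient maximum principle for\\ stochastic control problems with higher-order moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the time-inconsistent control problem of Wang, Liu, Bensoussan, Yiu and Wei, whose objective depends non-linearly on the terminal state, its mean and finitely many of its central moments.
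We give a short proof of their sufficient maximum principle for open-loop Nash equilibrium controls under the original assumptions:
the state is a scalar diffusion, and the data are Lipschitz continuous together with their relevant derivatives.
The proof needs no variational equation and no separate estimate for the mean of a first-order variation.
One application of It\^o's formula expands the effect of a spike of length $\varepsilon$ on an expected terminal reward.
Applied to the monomials, this expansion shows that the moments move by $o(\sqrt{\varepsilon})$, so the objective may be linearized.
Applied to the linearized objective, it gives the maximum principle.
We also recover the closed-loop sufficient condition.
For linear dynamics with deterministic coefficients and state-independent volatility, and an objective that is a multiple of the mean plus a function of the central moments,
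we verify the common closed-loop and open-loop equilibrium by a direct Gaussian computation.
\end{abstract}

\noindent {\bf Keywords:} time-inconsistency, higher-order moment, Nash equilibrium control, maximum principle, spike variation

\noindent {\bf AMS2010 classification:} Primary: 93E20; Secondary: 60H10, 91G80

\section{Introduction}

\noindent An agent who cares about the variance, the skewness or the kurtosis of a terminal payoff generally wishes to revise an optimal plan as time passes.
Following \citet{Strotz}, one may instead look for a control from which no future self gains by deviating briefly.
In continuous time this leads to closed-loop Nash equilibrium controls (CNECs), as in \citet{BKM}, and to open-loop Nash equilibrium controls (ONECs), as in \citet{HJZ}.

\citet{WLBYW} studied both notions for a general function of the terminal state, its mean and its central moments up to order $n$.
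They obtained a sufficient condition for CNECs in terms of partial differential equations (their Theorem 3.2),
a sufficient maximum principle for ONECs (Theorem 4.4), and a common equilibrium for a linear model (Theorems 5.2 and 5.9).
The maximum principle has by far the longest proof, and it is the main theorem of the present paper.
Its original proof consists of four steps:
\begin{itemize}
\item the perturbed state is approximated through two variational processes $y^\eps$ and $z^\eps$, with five moment estimates in the manner of \citet{Peng} and \citet[Chapter 3]{YZ};
\item the estimate $|\E_t[\xi y^\eps_T]|^2=o(\eps)$ is derived from a stochastic integrating factor and a martingale representation, following \citet{BDL};
\item each central moment, and then the objective, is expanded in $y^\eps$ and $z^\eps$;
\item both processes are eliminated again by duality with two adjoint equations.
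\end{itemize}

The closest later work is \citet{WLW}.
For a mean-variance utility plus a function of the central moments, it weakens the integrability and regularity assumptions and also proves necessity.
It keeps the four steps and strengthens the second.
In the related setting of McKean--Vlasov control, \citet{SS} avoid the second step.
They retain the variational equations, and add a third adjoint equation on a product space that involves second-order derivatives in the measure.
For ordinary expected costs, \citet{MMT} avoid expanding the state by using a random field and the It\^o--Wentzell formula, under considerably more smoothness than is available here.

Our contributions are the following.
\emph{Firstly}, we replace the four steps by a mean value inequality (Lemma \ref{lem:linear}) and one It\^o computation (Lemma \ref{lem:dual}).
The point is that the duality formula already contains the delicate estimate.
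Its leading term is the integral of a square-integrable process over an interval of length $\eps$, and is therefore $o(\sqrt\eps)$ by the Cauchy--Schwarz inequality.
Beyond basic stochastic calculus, the proof quotes only the solvability of a linear backward stochastic differential equation (BSDE).
\emph{Secondly}, we verify the equilibrium of the linear model in both senses at once, without solving any partial differential equation or BSDE.
For completeness we also prove the closed-loop sufficient condition.
That argument is essentially the one of \citet{WLBYW}, with a justification of Dynkin's formula added.

Several ingredients are known.
The adjoint equations and the first equality in Lemma \ref{lem:dual} go back to \citet{Peng}.
Pairing adjoint processes with the exact difference of two trajectories is a familiar device for ordinary expected costs; see \citet{Zhou}, \citet[Chapter 5]{YZ} and \citet{MY}.
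The multipliers in Lemma \ref{lem:linear} are those that \citet{WLBYW} use for CNECs.
A reduction to two parameters for deterministic strategies, like the one in Section \ref{sec:linear}, appears in \citet{LWX}.
What we add is the double use of the duality formula, first to justify the linearization and then to evaluate it.

Section \ref{sec:model} states the problem and the linearization.
Sections \ref{sec:closed} and \ref{sec:open} treat CNECs and ONECs, and can be read independently of each other.
Section \ref{sec:linear} deals with the linear model, and Section \ref{sec:end} concludes.

\section{Model and problem formulation}
\label{sec:model}

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $\{\cF_t\}$, and write $\E_t:=\E[\,\cdot\,|\cF_t]$.
Fix an integer $n\ge2$, an initial state $x_0\in\R$ and a control set $\mathcal R\subseteq\R$.
The state $X=X^{t,x,u}$ solves the stochastic differential equation (SDE)
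\begin{equation*}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x,
\end{equation*}
and the objective function is
\begin{equation*}
J(t,x,u):=\E_t\Big[\Psi\Big(t,x,X_T,\E_t[X_T],\E_t\big[(X_T-\E_t[X_T])^2\big],\ldots,\E_t\big[(X_T-\E_t[X_T])^n\big]\Big)\Big].
\end{equation*}
Until the end of Section \ref{sec:open} we work under the assumptions of \citet{WLBYW}.
\begin{enumerate}
\item For $f=b,\sigma$, the function $f(t,x,u)$ is uniformly continuous and twice differentiable in $x$.
      The functions $f,f_x,f_{xx}$ are Lipschitz in $(x,u)$, uniformly in $t$.
\item The function $\Psi(t,x,y,\vec z)$ is twice differentiable in $y$ and continuously differentiable in $\vec z\in\R^n$.
      The functions $\Psi,\Psi_y,\Psi_{yy},\Psi_{\vec z}$ are Lipschitz in $(y,\vec z)$, uniformly in $(t,x)$, and $\Psi(\cdot,\cdot,0,\vec0)$ is bounded.
\end{enumerate}
In particular, $b_x,b_{xx},\sigma_x,\sigma_{xx},\Psi_y,\Psi_{yy}$ and $\Psi_{\vec z}$ are bounded.

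\begin{definition}\label{def:adm}
The set $\mathcal U_0$ consists of the $\mathcal R$-valued progressively measurable processes $u$ such that
$\E\int_0^T(|b(s,0,u_s)|^2+|\sigma(s,0,u_s)|^2)\,ds<\infty$ and $\E|X_T^{0,x_0,u}|^{2n-2+\epsilon}<\infty$ for some $\epsilon>0$.
The set $\mathcal U$ consists of the feedback functions $\hat u(t,x)$ that are Lipschitz in $x$, uniformly in $t$, and generate from $(0,x_0)$ a control in $\mathcal U_0$.
\end{definition}

\begin{definition}
Consider the condition
\begin{equation}\label{eq:eq}
\limsup_{\eps\downarrow0}\frac1\eps\Big(J(t,X_t^{0,x_0,u},u^{t,\eps,\zeta})-J(t,X_t^{0,x_0,u},u)\Big)\le0\quad\text{a.s.}
\end{equation}
A feedback $u\in\mathcal U$ is a CNEC if \eqref{eq:eq} holds for a.e.\ $t$ and all constants $\zeta\in\mathcal R$, where $u^{t,\eps,\zeta}$ equals $\zeta$ on $[t,t+\eps)$ and $u$ elsewhere.
A process $u\in\mathcal U_0$ is an ONEC if \eqref{eq:eq} holds for a.e.\ $t$ and all $\cF_t$-measurable $\zeta$, where $u^{t,\eps,\zeta}:=u+\zeta1_{[t,t+\eps)}$.
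In both cases $\zeta$ is required to be admissible, meaning that $u^{t,\eps,\zeta}$ lies in $\mathcal U$, respectively $\mathcal U_0$, for small $\eps$.
\end{definition}

Conditional expectations indexed by time are taken in jointly measurable versions.
Each random $o(\eps^a)$ below is bounded, a.s.\ for each $\eps$, by $\eps^a$ times a quantity that tends to zero pathwise.
The limits therefore hold a.s.\ along every sequence $\eps_k\downarrow0$, and along all $\eps\downarrow0$ after a choice of versions.

It is convenient to pass to raw moments. With $z_0:=1$, put
\begin{equation*}
P_j(\vec z):=\sum_{k=0}^j\binom jk(-z_1)^{j-k}z_k,\qquad
\Phi(t,x,y,\vec z):=\Psi\big(t,x,y,z_1,P_2(\vec z),\ldots,P_n(\vec z)\big).
\end{equation*}
By the chain rule, $\Phi_{\vec z}$ is Lipschitz in $(y,\vec z)$ on $\R\times\{|\vec z|\le R\}$ for every $R$, uniformly in $(t,x)$.
Fix $t$ and an $\cF_t$-measurable $x$, and suppress them from the notation. For $\xi\in L^n$ let
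\begin{equation*}
\vec m_\xi:=(\E_t[\xi],\ldots,\E_t[\xi^n]),\qquad \mathcal J(\xi):=\E_t[\Phi(\xi,\vec m_\xi)],
\end{equation*}
so that $J(t,x,u)=\mathcal J(X_T^{t,x,u})$. The linearized reward at $\xi$ is the $\cF_t$-measurable function
\begin{equation}\label{eq:G}
G(y):=\Phi(y,\vec m_\xi)+\sum_{j=1}^n\lambda_jy^j,\qquad \vec\lambda:=\E_t[\Phi_{\vec z}(\xi,\vec m_\xi)].
\end{equation}

\begin{lemma}\label{lem:linear}
Fix $\xi\in L^n$. There is a finite $\cF_t$-measurable $K$ such that, for all $\eta\in L^n$ and $\vec h:=\vec m_\eta-\vec m_\xi$,
\begin{equation*}
\big|\mathcal J(\eta)-\mathcal J(\xi)-\E_t[G(\eta)-G(\xi)]\big|\le K|\vec h|\big(|\vec h|+\E_t|\eta-\xi|\big)\quad\text{on }\{|\vec h|\le1\}.
\end{equation*}
\end{lemma}

\begin{proof}
The expression inside the absolute value equals
\begin{equation*}
\E_t\big[\Phi(\eta,\vec m_\xi+\vec h)-\Phi(\eta,\vec m_\xi)\big]-\langle\vec\lambda,\vec h\rangle
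=\E_t\int_0^1\big\langle\Phi_{\vec z}(\eta,\vec m_\xi+\theta\vec h)-\Phi_{\vec z}(\xi,\vec m_\xi),\vec h\big\rangle\,d\theta .
\end{equation*}
Take for $K$ the Lipschitz constant of $\Phi_{\vec z}$ that corresponds to $R=|\vec m_\xi|+1$.
\end{proof}

\section{Sufficient condition for CNEC: PDE system}
\label{sec:closed}

Write $\cD_\zeta w:=w_t+b(t,x,\zeta)w_x+\frac12\sigma(t,x,\zeta)^2w_{xx}$, and fix $\tilde u\in\mathcal U$.
We consider classical solutions $w$ of the partial differential equation (PDE) with integrability condition
\begin{equation}\label{eq:pde}
\cD_{\tilde u(t,x)}w(t,x)=0,\qquad
\E\int_t^T\big|w_x(v,X_v)\,\sigma\big(v,X_v,\tilde u(v,X_v)\big)\big|^2dv<\infty,
\end{equation}
for all $(t,x)\in[0,T)\times\R$, where $X=X^{t,x,\tilde u}$.

\begin{theorem}[{\citealp[Theorem 3.2]{WLBYW}}]\label{thm:closed}
Suppose that \eqref{eq:pde} has classical solutions $U^{s,y,\vec z}$, for every $(s,y,\vec z)$, and $\vec m=(m^{(1)},\ldots,m^{(n)})$,
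with $U^{s,y,\vec z}(T,x)=\Phi(s,y,x,\vec z)$ and $m^{(j)}(T,x)=x^j$.
Put $\vec\lambda(t,x):=\E[\Phi_{\vec z}(t,x,X_T^{t,x,\tilde u},\vec m(t,x))]$.
If for all $(t,x)\in[0,T)\times\R$
\begin{equation}\label{eq:argmax}
\tilde u(t,x)\in\argmax_{\zeta\in\mathcal R}\Big\{\cD_\zeta U^{t,x,\vec m(t,x)}(t,x)+\big\langle\vec\lambda(t,x),\cD_\zeta\vec m(t,x)\big\rangle\Big\},
\end{equation}
where the superscripts are not differentiated, then $\tilde u$ is a CNEC.
\end{theorem}

The original statement obtains $\vec\lambda$ from a further system of the form \eqref{eq:pde}.
By It\^o's formula this gives the same vector, so that hypothesis can be omitted.

\begin{proof}
For $f=b,\sigma$, the coefficient $f(s,y,\tilde u(s,y))$ is uniformly Lipschitz in $y$.
Its value at $y=0$ is deterministic and is bounded by $|f(s,0,\tilde u(s,\tilde X_s))|+C|\tilde X_s|$, where $\tilde X:=X^{0,x_0,\tilde u}$. By admissibility, this value belongs to $L^2(0,T)$.
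Hence $\E|X_T^{s,y,\tilde u}|^n\le C(1+|y|^n)$.

Fix $(t,x)$ and $\zeta$, and let $w$ be $U^{t,x,\vec m(t,x)}$ or one of the $m^{(j)}$.
It\^o's formula and \eqref{eq:pde} give $w(s,y)=\E[w(T,X_T^{s,y,\tilde u})]$, so $|w(s,y)|\le C(1+|y|^n)$.
Let $X$ and $X^\eps$ start from $(t,x)$ under $\tilde u$ and $\tilde u^{t,\eps,\zeta}$. By the Markov property,
\begin{equation}\label{eq:dynkin}
\E[w(T,X^\eps_T)-w(T,X_T)]=\E[w(t+\eps,X^\eps_{t+\eps})]-w(t,x)=\eps\,\cD_\zeta w(t,x)+o(\eps).
\end{equation}
For the last equality, apply Dynkin's formula to $\chi w$, where $\chi(y)$ is a smooth compactly supported function equal to $1$ near $x$.
The rest satisfies $|(1-\chi(y))w(s,y)|\le C|y-x|^{n+2}$ and contributes $O(\eps^{1+n/2})$.

Now use Lemma \ref{lem:linear} with $\xi=X_T$ and $\eta=X^\eps_T$.
By \eqref{eq:dynkin} we have $\vec h=O(\eps)$, and $\E|X^\eps_T-X_T|^2\le C\,\E|X^\eps_{t+\eps}-X_{t+\eps}|^2\to0$, so the linearization error is $o(\eps)$.
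By \eqref{eq:dynkin} again, $\eps^{-1}(J(t,x,\tilde u^{t,\eps,\zeta})-J(t,x,\tilde u))$ converges to the expression in braces in \eqref{eq:argmax}.
This is at most its value at $\zeta=\tilde u(t,x)$, which is zero by \eqref{eq:pde}. Finally take $x=\tilde X_t$.
\end{proof}

\section{Sufficient condition for ONEC: maximum principle}
\label{sec:open}

Fix $\bar u\in\mathcal U_0$, $t\in[0,T)$ and an admissible $\cF_t$-measurable $\zeta$.
Let $\bar X$ and $X^\eps$ be the states under $\bar u$ and $\bar u^{t,\eps,\zeta}$, which agree up to time $t$.
For $f=b,\sigma$ and their derivatives, write
\begin{equation*}
\bar f(s):=f(s,\bar X_s,\bar u_s),\qquad \delta f(s):=f(s,\bar X_s,\bar u_s+\zeta)-\bar f(s).
\end{equation*}
To a terminal reward $g$ we attach the adjoint equations on $[t,T]$,
\begin{equation}\label{eq:adj}
\left\{\begin{aligned}
dY_s&=-(Y_s\bar b_x+\cY_s\bar\sigma_x)\,ds+\cY_s\,dW_s, & Y_T&=g'(\bar X_T),\\
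dZ_s&=-(2Z_s\bar b_x+Z_s\bar\sigma_x^2+2\cZ_s\bar\sigma_x+Y_s\bar b_{xx}+\cY_s\bar\sigma_{xx})\,ds+\cZ_s\,dW_s, & Z_T&=g''(\bar X_T),
\end{aligned}\right.
\end{equation}
and the process
\begin{equation*}
H^g_s:=Y_s\,\delta b(s)+\cY_s\,\delta\sigma(s)+\tfrac12Z_s\,\delta\sigma(s)^2 .
\end{equation*}

We use \eqref{eq:adj} for the monomials $y,\ldots,y^n$, and for the function $G$ of \eqref{eq:G} with $x=\bar X_t$ and $\xi=\bar X_T$.
Let us express the terminal values for $G$ through $\Psi$.
Put $\mu:=\E_t[\bar X_T]$ and $M_j:=\E_t[(\bar X_T-\mu)^j]$, so that $M_1=0$.
A bar over a derivative of $\Psi$ denotes its value at $(t,\bar X_t,\bar X_T,\mu,M_2,\ldots,M_n)$.
For $j\ge2$, differentiating $P_j$ gives
\begin{equation*}
\sum_{k=1}^n\partial_{z_k}P_j(\vec m_\xi)\,y^k=(y-\mu)^j-(-\mu)^j-jM_{j-1}y .
\end{equation*}
The chain rule then yields
\begin{equation}\label{eq:terminal}
\begin{aligned}
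G'(\bar X_T)&=\bar\Psi_y+\E_t[\bar\Psi_{z_1}]+\sum_{j=2}^nj\,\E_t[\bar\Psi_{z_j}]\big((\bar X_T-\mu)^{j-1}-M_{j-1}\big),\\
G''(\bar X_T)&=\bar\Psi_{yy}+\sum_{j=2}^nj(j-1)\,\E_t[\bar\Psi_{z_j}](\bar X_T-\mu)^{j-2}.
\end{aligned}
\end{equation}
Thus \eqref{eq:adj} with $g=G$ is exactly the adjoint system of \citet{WLBYW}.

We recall the standard result on linear BSDEs \citep[Theorem 7.2.2]{YZ}.
If $a,c,f$ are progressively measurable, $a$ and $c$ are bounded, and $\E\int_t^Tf_s^2\,ds<\infty$,
then for every square-integrable $\cF_T$-measurable terminal value the equation $dY=-(aY+c\cY+f)\,ds+\cY\,dW$ has a unique adapted solution with $\E[\sup_s|Y_s|^2+\int_t^T\cY_s^2\,ds]<\infty$.
Since $\bar X_T\in L^{2n-2}$ and the derivatives of $\Psi$ in \eqref{eq:terminal} are bounded,
this applies successively to the two equations in \eqref{eq:adj}, for each of our $n+1$ rewards.

\begin{lemma}\label{lem:dual}
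Suppose that $\zeta$ is bounded, and let $g$ be $G$ or one of $y,\ldots,y^n$. Then
\begin{equation}\label{eq:dual}
\E_t[g(X^\eps_T)-g(\bar X_T)]=\int_t^{t+\eps}\E_t[H^g_s]\,ds+o(\eps)=o(\sqrt\eps).
\end{equation}
\end{lemma}

\begin{proof}
Put $I:=[t,t+\eps)$, $\Delta:=X^\eps-\bar X$ and $\Delta_*:=\sup_{s\in[t,T]}|\Delta_s|$.
Then $\Delta_t=0$ and $d\Delta=\hat b\,ds+\hat\sigma\,dW$, where for $f=b,\sigma$
\begin{equation*}
\hat f=p_f+1_Iq_f,\qquad p_f:=f(s,X^\eps_s,\bar u_s)-\bar f(s),\qquad q_f:=f(s,X^\eps_s,\bar u_s+\zeta)-f(s,X^\eps_s,\bar u_s).
\end{equation*}
The Lipschitz assumptions give, with deterministic constants independent of $s$ and $\eps$,
\begin{gather*}
p_f=O(|\Delta|),\qquad p_f=\bar f_x\Delta+O(\Delta^2),\qquad p_f=\bar f_x\Delta+\tfrac12\bar f_{xx}\Delta^2+O(|\Delta|^3),\\
|q_f|+|\delta f|=O(1),\qquad q_f=\delta f+O(|\Delta|).
\end{gather*}
In particular $|\hat b|+|\hat\sigma|\le C(|\Delta|+1_I)$, and the Burkholder--Davis--Gundy and Gronwall inequalities yield
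\begin{equation}\label{eq:moment}
\E_t[\Delta_*^k]\le C_k\,\eps^{k/2},\qquad k\ge2 .
\end{equation}
With $r:=|\Delta|^3+1_I|\Delta|$, the same relations give
\begin{equation}\label{eq:taylor}
\begin{gathered}
\hat f-\bar f_x\Delta-\tfrac12\bar f_{xx}\Delta^2=1_I\,\delta f+O(r),\\
\Delta(\hat f-\bar f_x\Delta)=O(r),\qquad
\hat\sigma^2-\bar\sigma_x^2\Delta^2=1_I(\delta\sigma)^2+O(r).
\end{gathered}
\end{equation}

Apply It\^o's formula to $V:=Y\Delta+\frac12Z\Delta^2$, which satisfies $V_t=0$. By \eqref{eq:adj}, its drift is
\begin{align*}
&Y\big(\hat b-\bar b_x\Delta-\tfrac12\bar b_{xx}\Delta^2\big)+\cY\big(\hat\sigma-\bar\sigma_x\Delta-\tfrac12\bar\sigma_{xx}\Delta^2\big)\\
&\qquad+Z\Delta(\hat b-\bar b_x\Delta)+\cZ\Delta(\hat\sigma-\bar\sigma_x\Delta)+\tfrac12Z\big(\hat\sigma^2-\bar\sigma_x^2\Delta^2\big).
\end{align*}
By \eqref{eq:taylor} this equals $1_IH^g+O(Nr)$, where $N:=|Y|+|\cY|+|Z|+|\cZ|$.
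The diffusion coefficient of $V$ is bounded by $C(1+\Delta_*)^2N$.
Since $\E[(1+\Delta_*)^2(\int_t^TN^2ds)^{1/2}]<\infty$, the stochastic integral is a martingale. Set
\begin{equation*}
\rho(\eps):=\Big(\int_t^{t+\eps}\E_t[N_s^2]\,ds\Big)^{1/2},
\end{equation*}
which is a.s.\ finite and decreases to $0$ as $\eps\downarrow0$.
The Cauchy--Schwarz inequality, first in $s$ and then under $\E_t$, gives with \eqref{eq:moment}
\begin{align*}
\Big|\E_t[V_T]-\int_I\E_t[H^g_s]\,ds\Big|
&\le C\,\E_t\Big[\Delta_*^3\Big(\int_t^TN^2ds\Big)^{1/2}+\sqrt\eps\,\Delta_*\Big(\int_IN^2ds\Big)^{1/2}\Big]\\
&\le C\rho(T-t)\,\eps^{3/2}+C\rho(\eps)\,\eps=o(\eps).
\end{align*}

Next, $V_T=g'(\bar X_T)\Delta_T+\frac12g''(\bar X_T)\Delta_T^2$, and $g$ is a polynomial of degree at most $n$ plus a function with Lipschitz second derivative.
Hence, for a finite $\cF_t$-measurable $K$ independent of $\eps$,
\begin{equation*}
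|g(X^\eps_T)-g(\bar X_T)-V_T|\le K(1+|\bar X_T|+\Delta_*)^{n-2}\Delta_*^3 .
\end{equation*}
By the Cauchy--Schwarz inequality and \eqref{eq:moment}, the conditional expectation of the right-hand side is $O(\eps^{3/2})$.
This proves the first equality in \eqref{eq:dual}.
The second follows from $|H^g|\le CN$, which gives $|\int_I\E_t[H^g_s]\,ds|\le C\sqrt\eps\,\rho(\eps)$.
\end{proof}

The maximum principle now follows by using this lemma twice.

\begin{theorem}[{\citealp[Theorem 4.4]{WLBYW}}]\label{thm:main}
Let $\bar u\in\mathcal U_0$. For $t\in[0,T)$, let $(Y^t,\cY^t,Z^t,\cZ^t)$ be the square-integrable solution of \eqref{eq:adj} with the terminal values \eqref{eq:terminal}.
Suppose that for a.e.\ $t$ and every admissible $\cF_t$-measurable $\zeta$, a.s.,
\begin{equation}\label{eq:mp}
\limsup_{s\downarrow t}\E_t\Big[\tfrac12Z^t_s\big(\sigma(s,\bar X_s,\bar u_s+\zeta)^2-\bar\sigma(s)^2\big)+Y^t_s\,\delta b(s)+\big(\cY^t_s-Z^t_s\bar\sigma(s)\big)\delta\sigma(s)\Big]\le0 .
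\end{equation}
Then $\bar u$ is an ONEC.
\end{theorem}

\begin{proof}
First let $\zeta$ be bounded, and take $\xi=\bar X_T$ and $\eta=X^\eps_T$ in Lemma \ref{lem:linear}.
Lemma \ref{lem:dual} for the monomials gives $\vec h=o(\sqrt\eps)$, and \eqref{eq:moment} gives $\E_t|\eta-\xi|=O(\sqrt\eps)$.
So the linearization error is $o(\eps)$, and Lemma \ref{lem:dual} for $G$ yields
\begin{equation}\label{eq:expansion}
J(t,\bar X_t,\bar u^{t,\eps,\zeta})-J(t,\bar X_t,\bar u)=\int_t^{t+\eps}\E_t[H^G_s]\,ds+o(\eps).
\end{equation}
For general $\zeta$, replacing $\zeta$ by $\zeta1_{\{|\zeta|\le k\}}$ changes neither the left-hand side nor the integral on the event $\{|\zeta|\le k\}\in\cF_t$.
These events exhaust the sample space, so \eqref{eq:expansion} still holds.
The expression in square brackets in \eqref{eq:mp} equals $H^G_s$. Dividing \eqref{eq:expansion} by $\eps$ therefore gives \eqref{eq:eq}.
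\end{proof}

\begin{remark}
Theorem \ref{thm:main} remains true if the moment condition in Definition \ref{def:adm} is weakened to $\E|X_T|^n<\infty$, provided that \eqref{eq:adj} is solved in $L^p$ with $p=n/(n-1)$.
Indeed, the terminal values then lie in $L^p$.
By \citet{BDHPS}, the linear BSDE recalled above has a unique solution with $\sup_s|Y_s|$ and $(\int_t^T\cY_s^2\,ds)^{1/2}$ in $L^p$ whenever $p>1$ and both $Y_T$ and $\int_t^T|f_s|\,ds$ are in $L^p$.
In the proof of Lemma \ref{lem:dual}, put $\rho(\eps):=(\E_t[(\int_IN^2ds)^{p/2}])^{1/p}$, and use H\"older's inequality in place of the Cauchy--Schwarz inequality for expectations.
This is possible because \eqref{eq:moment} holds for every $k$.
\citet{WLW} reached this level of integrability earlier for their class of objectives.
\end{remark}

\section{Particular case with linear controlled SDE}
\label{sec:linear}

Let $\mathcal R=\R$, $b(t,x,u)=A_tx+B_tu+C_t$ and $\sigma(t,x,u)=D_tu+F_t$, where the coefficients are deterministic and continuous and $D$ never vanishes. Let
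\begin{equation*}
\Psi(t,x,y,\vec z)=\kappa z_1+\psi(t,z_2,\ldots,z_n),
\end{equation*}
with a constant $\kappa\ge0$ and $\psi(t,\cdot)$ continuously differentiable.
The moments of the law $N(0,y)$ are $\alpha_0=1$, $\alpha_{2j-1}=0$ and $\alpha_{2j}(y)=(2j-1)!!\,y^j$.
Put $\vec\alpha:=(\alpha_2,\ldots,\alpha_n)$ and $\varphi(t,y):=\psi(t,\vec\alpha(y))$, so that
\begin{equation*}
\varphi_y(t,y)=\sum_{1\le j\le n/2}j(2j-1)\,\alpha_{2j-2}(y)\,\psi_{z_{2j}}\big(t,\vec\alpha(y)\big).
\end{equation*}
The next theorem contains the equilibrium assertions of Theorems 5.2 and 5.9 of \citet{WLBYW}.

\begin{theorem}
Let $\beta\in L^2(0,T)$ be deterministic, and put $y_t:=\int_t^TD_s^2\beta_s^2\,ds$. Suppose that
\begin{equation}\label{eq:beta}
\kappa B_t+2D_t^2\beta_t\,\varphi_y(t,y_t)=0\quad\text{and}\quad\varphi_y(t,y_t)\le0\qquad\text{for a.e. }t.
\end{equation}
Then $u^*_t:=\beta_te^{-\int_t^TA_v\,dv}-F_t/D_t$ is both a CNEC and an ONEC.
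\end{theorem}

\begin{proof}
Put $\Gamma_s:=e^{\int_s^TA_v\,dv}$, and write a control on $[t,T]$ as $u=\gamma/\Gamma-F/D$. Solving the SDE gives
\begin{equation*}
X_T^{t,x,u}=\Theta(t,x)+\int_t^TB_s\gamma_s\,ds+\int_t^TD_s\gamma_s\,dW_s,
\end{equation*}
where $\Theta(t,x):=x\Gamma_t+\int_t^T\Gamma_s(C_s-B_sF_s/D_s)\,ds$ does not depend on $u$.
If the path $\gamma$ is $\cF_t$-measurable, then $X_T^{t,x,u}$ is Gaussian given $\cF_t$. In particular $u^*$ is admissible, and for such $\gamma$
\begin{equation*}
J(t,x,u)=\kappa\Theta(t,x)+\kappa\int_t^TB_s\gamma_s\,ds+\varphi\Big(t,\int_t^TD_s^2\gamma_s^2\,ds\Big).
\end{equation*}
Both kinds of spike variation of $u^*$ have this form, with $\gamma=\beta+a1_{[t,t+\eps)}$.
Here $a=\zeta\Gamma$ in the open-loop case and $a=(\zeta+F/D)\Gamma-\beta$ in the closed-loop case.
By Lebesgue's differentiation theorem, a.e.\ $t$ satisfies $\eps^{-1}\int_t^{t+\eps}|\beta_s-\beta_t|^2ds\to0$ together with \eqref{eq:beta}.
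For such $t$ and every $\zeta$, the difference quotient in \eqref{eq:eq} converges to
\begin{equation*}
\kappa B_ta_t+\varphi_y(t,y_t)D_t^2(2\beta_ta_t+a_t^2)=\varphi_y(t,y_t)D_t^2a_t^2\le0.\qedhere
\end{equation*}
\end{proof}

\section{Concluding remark}
\label{sec:end}

An open-loop spike of length $\eps$ moves the terminal state by $O(\sqrt\eps)$, but it moves the first $n$ moments only by $o(\sqrt\eps)$.
The second fact can be read from the same duality formula that produces the maximum condition.
To first order in $\eps$, the agent at time $t$ therefore faces an ordinary control problem with terminal reward $G$.
Our argument uses that $b$ and $\sigma$ do not depend on the law of the state, and we make no claim about McKean--Vlasov dynamics.

\end{document}
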